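# How Far Two-Step Variable Selection Can Go from a Linear Initial Estimator: The Exponents 1/3, 1/2 and 2/3 for Gaussian Coefficients

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how many variables a two-step procedure can select when its initial estimator is linear in the response and $\ell_\infty$-consistent. We assume $p_n/n\to\infty$, a random support of expected size $s_n$, and standard normal nonzero coefficients. For every design, every such initial estimator and every noise level, the probability that some point of the solution path has the correct signs tends to zero when $s_n\gg n^{1/3}$ for hard-thresholding, when $s_n\gg n^{1/2}$ for the nonnegative Garrote, and when $s_n\gg n^{2/3}(\log p_n)^{4/3}$ for the adaptive Lasso with inverse weights. The last bound assumes normalized columns and the usual eigenvalue condition on the relevant covariates. When the noise is sufficiently small, each exponent is attained by univariate regression on a suitable design. In this model the guarantees of Zhang, Jeng and Liu (2008) stop at $n^{1/3}$ for linear initial estimators, so two of their three procedures go polynomially further. All three fall polynomially short of the ordinary Lasso, which at small noise succeeds for $s_n\ll n/\log p_n$ on a suitable design.

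## I. Introduction

We work with the linear model

$$Y=X\beta^*+\epsilon,\tag{1.1}$$

where $X$ is a deterministic $n\times p_n$ matrix and $\epsilon\sim N(0,\sigma_n^2I)$ with $\sigma_n\ge0$. The goal is to recover the support $S$ of a sparse vector $\beta^*$, together with its signs.

The Lasso (Tibshirani, 1996) does this only under an irrepresentable condition (Zhao and Yu, 2006). Two-step procedures try to avoid that condition by first computing an initial estimator $\widehat\beta$. They then threshold it, shrink it by the nonnegative Garrote (Breiman, 1995; Yuan and Lin, 2007), or use it to weight the $\ell_1$ penalty (Zou, 2006). Zhang, Jeng and Liu (2008) gave conditions under which all three second steps are sign consistent. Their main requirement is that $\|\widehat\beta-\beta^*\|_\infty$ be of smaller order than $\rho_n=\min_{j\in S}|\beta_j^*|$, and their conditions for the Garrote and the adaptive Lasso are identical. They proposed Ridge regression for the first step. Huang, Ma and Zhang (2008) used univariate regression, and Wang and Leng (2016) used the minimum-norm interpolator for screening. All these initial estimators are linear in $Y$.

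The requirement $\|\widehat\beta-\beta^*\|_\infty\ll\rho_n$ is natural for thresholding. The Garrote and the adaptive Lasso return to the data, however, and might repair a rougher initial estimator. In Table 1 of Zhang, Jeng and Liu (2008), the adaptive Lasso started from Ridge often succeeds for $p_n>n$ where thresholded Ridge does not. We ask how far this repair can go if both the design and the linear initial estimator are chosen in the most favorable way.

Several earlier results bear on the question. Genovese, Jin and Wasserman (2009) compared thresholded univariate regression with the Lasso. Wang, Leng and Dunson (2015) characterized the linear estimators that separate $S$ from $S^c$ uniformly over a class of signals. Garg, Kleinberg and Peng (2026) showed that, for large $p_n$, linear $\ell_\infty$ recovery of all bounded sparse vectors needs a sample size nearly quadratic in the sparsity. These results concern the linear estimator itself, not a second penalized fit. Ghosh, Gupta and Ghosh (2026) showed for fixed $p_n$ that the adaptive Lasso drops a relevant variable whose initial estimate is too small. The theory of van de Geer, Bühlmann and Zhou (2011) concerns a nonlinear first step, the Lasso. Lower bounds for classes of penalized estimators, such as those of Zhang, Wainwright and Jordan (2017) and Kelner et al. (2021), construct a difficult design. We know of no earlier lower bound for the Garrote or the adaptive Lasso that covers all well-conditioned designs and all consistent linear initial estimators.

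We prove such bounds for random supports and Gaussian coefficients, and match their exponents at small noise. Section 2 states the results. The main one is the $n^{2/3}$ limit for the adaptive Lasso, which holds along its entire solution path. Section 3 gives the two properties of linear estimators behind the lower bounds. Section 4 describes the designs that attain the exponents and compares the procedures with the Lasso. Proofs are in the Appendix.

## II. Limits of the Two-step Procedures

We write $p=p_n$, $s=s_n$ and $\sigma=\sigma_n$, and assume throughout that

$$s\to\infty,\qquad s\le n,\qquad p/n\to\infty .$$

Each index belongs to $S$ independently with probability $s/p$. The coefficients $\beta_j^*$, $j\in S$, are independent $N(0,1)$ variables, and $\beta^*$ is independent of $\epsilon$. Probabilities refer to both $\beta^*$ and $\epsilon$. In this model $s\rho_n$ has an exponential limit law, so $\rho_n$ is of order $1/s$.

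**Assumption 1** *The initial estimator is $\widehat\beta=AY$ for a deterministic matrix $A$, and $\|\widehat\beta-\beta^*\|_\infty\to0$ in probability.*

The matrix $A$ may depend on $X$, $s$ and $\sigma$, and no rate is imposed. Multiplying $\widehat\beta$ by a positive constant only reparametrizes the solution paths, so it is enough that a deterministic positive multiple of $\widehat\beta$ be consistent.

**Assumption 2** *The columns satisfy $\|X_j\|_2^2\le n$, and for some constant $\Lambda\in(0,1]$,*

$$P\big(\Lambda_{\min}(X_S^TX_S/n)\ge\Lambda\big)\to1 .$$

This is the eigenvalue condition (2.8) of Zhang, Jeng and Liu (2008). It places no upper bound on eigenvalues. We call a sequence of designs *admissible* if Assumption 2 holds and univariate regression, $\widehat\beta^{Univ}=X^TY/n$, satisfies Assumption 1. A procedure is sign consistent if its solution has the sign vector of $\beta^*$ with probability tending to one.

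### A. Nonnegative Garrote

Let $\widehat\Delta=\mathsf{diag}(\widehat\beta)$. For $\lambda>0$, the nonnegative Garrote is $\widehat\beta^{NG}(\lambda)=\widehat\Delta\widehat d$, where $\widehat d$ minimizes

$$\frac1{2n}\|Y-X\widehat\Delta d\|_2^2+\lambda\|d\|_1\tag{2.1}$$

over $d\ge0$. If there are several minimizers, our lower bounds apply to all of them.

**Theorem 2.1.** *(Nonnegative Garrote)*

*(a) Under Assumption 1, if $s^2/n\to\infty$, then for every design and every noise level*

$$P\big(\mathsf{sign}(\widehat\beta^{NG}(\lambda))=\mathsf{sign}(\beta^*)\text{ for some }\lambda>0\big)\to0 .$$

*(b) If $s^2(\log p)^3/n\to0$ and $\sigma s^2\sqrt{\log p/n}\to0$, there is an admissible design on which the Garrote, started from $\widehat\beta^{Univ}$ with a deterministic $\lambda_n$, is sign consistent.*

The Garrote cannot reverse the sign of an initial estimate. Part (a) is proved by showing that beyond $\sqrt n$ every consistent linear estimator gets the sign of some relevant coefficient wrong.

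### B. Adaptive Lasso

The adaptive Lasso with weights $1/|\widehat\beta_j|$ is $\widehat\beta^{ALasso}(\lambda)=\widehat\Delta\widehat d$, where $\widehat d$ minimizes (2.1) over all $d\in\mathbb R^p$.

**Theorem 2.2.** *(Adaptive Lasso)*

*(a) Under Assumptions 1 and 2, if*

$$\frac{s^{3/2}}{n(\log p)^2}\to\infty,\tag{2.2}$$

*then for every noise level*

$$P\big(\mathsf{supp}(\widehat\beta^{ALasso}(\lambda))=S\text{ for some }\lambda>0\big)\to0 .$$

*(b) If $s^{3/2}\log p/n\to0$, $\sigma\le1$ and $\sigma s(\log p)^3/\sqrt n\to0$, there is an admissible design on which the adaptive Lasso, started from $\widehat\beta^{Univ}$ with a deterministic $\lambda_n$, is sign consistent.*

At small noise, the best possible sample size is therefore $s^{3/2}$ up to logarithms. Part (a) allows $\lambda$ to be chosen with knowledge of $\beta^*$, and it rules out support recovery even without signs.

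The last condition in part (b) is necessary up to logarithms for any method, since a coefficient of order $1/s$ cannot be signed when $\sigma/\sqrt n\gg1/s$. With $\sigma=1$, part (b) covers $s\ll\sqrt n/(\log p)^3$. Sparsity beyond $\sqrt n$ requires $\sigma\to0$.

### C. Hard-thresholding

The hard-thresholding estimator is $\widehat\beta^{HT}_j(\lambda)=\widehat\beta_j\,1\{|\widehat\beta_j|\ge\lambda\}$.

**Theorem 2.3.** *(Hard-Thresholding)*

*(a) Under Assumption 1, if $s^3/n\to\infty$, then for every design and every noise level*

$$P\big(\mathsf{supp}(\widehat\beta^{HT}(\lambda))=S\text{ for some }\lambda>0\big)\to0 .$$

*(b) If $s^3\log p/n\to0$ and $\sigma\le1$, there is an admissible design on which thresholding $\widehat\beta^{Univ}$ at a deterministic $\lambda_n$ is sign consistent.*

If $\|\widehat\beta-\beta^*\|_\infty<\rho_n/2$, then some threshold selects $S$. Part (a) thus shows that no linear estimator meets the accuracy requirement of Zhang, Jeng and Liu (2008) when $s\gg n^{1/3}$. Theorems 2.1(b) and 2.2(b) extend beyond that range.

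## III. Linear Initial Estimators

Put $M=AX$ and $\eta=A\epsilon$, so that $\widehat\beta=M\beta^*+\eta$ and $M$ has rank at most $n$. We generate the support as $S=T\cup J$. The sets $T$ and $J$ are independent, and each contains every index independently with probability $q$, where $1-(1-q)^2=s/p$. Thus $s/(2p)\le q\le s/p$. The amount by which the signal on $T$ leaks into coordinate $i$ is measured by

$$a_i=\Big(\sum_{k\in T}M_{ik}^2\Big)^{1/2}\quad(i\notin T),\qquad a_i=0\quad(i\in T).$$

**Lemma 3.1.** *Under Assumption 1 there is a sequence $\delta_n\to0$ such that, with probability tending to one,*

$$\max_{i\le p}\sum_{k\in S}\big(M_{ik}-1\{i=k\}\big)^2\le\delta_n^2,\qquad\|\eta\|_\infty\le\delta_n .\tag{3.1}$$

*For every deterministic set $R$ with $|R|\ge p/2$, with probability tending to one,*

$$\sum_{i\in R\setminus S}a_i^2\ge\frac{sp}{300\,n}.\tag{3.2}$$

The proof uses the rank–trace inequality behind the bound of Welch (1974); see also Alon (2003). As in Garg, Kleinberg and Peng (2026), a rank bound is applied to a principal submatrix of $M$. The second property is that the initial estimator comes very close to zero at some relevant variables.

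**Lemma 3.2.** *Condition on $(T,J,\epsilon)$ satisfying (3.1). Let $t_j\ge0$, $j\in S$, be determined by these variables, with $\max_jt_j\to0$ and $\sum_jt_j\to\infty$. Then $N=\#\{j\in S:|\widehat\beta_j|<t_j\}$ satisfies $P(N\ge EN/2)\to1$. The rate depends only on $\delta_n$, $\max_jt_j$ and $\sum_jt_j$.*

An informal calculation, not used in the proofs, explains the exponents. The leakage has root mean square at least of order $\sqrt{s/n}$, and $\min_{j\in S}|\widehat\beta_j|$ is of order $1/s$.

- Thresholding needs $\sqrt{s/n}<1/s$.
- The Garrote needs correct signs. The leakage causes at least about $s\cdot s/n$ sign errors, however it is distributed.
- In the adaptive Lasso the largest weight on $S$ is about $s$. The resulting shrinkage leaves a residual whose correlation with an irrelevant covariate is about $\lambda s/\sqrt n$. This must stay below that covariate's penalty $\lambda\sqrt{n/s}$, which requires $s^{3/2}<n$.

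The work in Theorem 2.2(a) is to show that no design, no choice of $A$ and no cancellation by the noise avoids the last obstruction.

## IV. Examples and Comparison with the Lasso

Two designs give the positive results.

*Example 1* (Spherical design). The vectors $X_j/\sqrt n$ are drawn independently and uniformly from the unit sphere. A typical realization proves Theorems 2.2(b) and 2.3(b).

*Example 2* (Block design). The design is block diagonal, with $\lceil(\log p)^3\rceil$ rows and nearly orthogonal columns in each block. This confines the leakage from a relevant variable to its own block and proves Theorem 2.1(b).

In both examples univariate regression can be replaced by rescaled Ridge regression with a sufficiently large deterministic parameter $\nu_n$. Indeed, $\nu(X^TX/n+\nu I)^{-1}X^TY/n\to\widehat\beta^{Univ}$ as $\nu\to\infty$, and our proofs certify success by strict inequalities that are continuous in $\widehat\beta$.

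The first assertion below is a version of the result of Wainwright (2009), included for comparison.

**Proposition 4.1.** *If $s\log p/n\to0$, $\sigma\le1$ and $\sigma s\sqrt{\log p/n}\to0$, there is an admissible design on which the Lasso with a deterministic $\lambda_n$ is sign consistent. If (2.2) also holds, then on this design all three two-step procedures fail along their entire paths, with probability tending to one, for every initial estimator satisfying Assumption 1.*

In this range a consistent linear initial estimator exists, but any such estimator is worse than using no weights. The comparison also shows that consistency cannot be dropped from Theorem 2.2(a), because an initial estimator with equal nonzero coordinates turns the adaptive Lasso into the Lasso.

Table 1 specializes the results to polynomial growth. No claim is made at the boundary values.

Table 1: Sign recovery for $p=n^{c_1}$, $s=n^{c_2}$ and $\sigma\le n^{-1/2}$, where $c_1>1>c_2>0$

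| Procedure | Succeeds on some admissible design | Fails whenever Assumptions 1 and 2 hold |
|---|---|---|
| Hard-thresholding | $c_2<1/3$ | $c_2>1/3$ |
| Nonnegative Garrote | $c_2<1/2$ | $c_2>1/2$ |
| Adaptive Lasso | $c_2<2/3$ | $c_2>2/3$ |
| Lasso | $c_2<1$ | not applicable |

## V. Concluding Remarks

For Gaussian coefficients and consistent linear initial estimators, the three second steps have three different sparsity exponents. The lower bounds hold at every noise level. The matching constructions require small noise, and the noise condition for the Garrote is the most restrictive.

The lower bounds use the presence of small coefficients, and do not apply when all nonzero coefficients have the same order. They do persist conditionally on $\rho_n\ge c/s$, since that event has probability bounded away from zero. We have not treated nonlinear first steps, including Ridge tuned by cross-validation, or other weights, such as the offset weights of Candès, Wakin and Boyd (2008). The exact logarithmic factors remain open.

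## VI. APPENDIX

We write $\beta=\beta^*$, $\delta=\delta_n$ and $\ell=\log p$. From now on $X$ denotes the design divided by $\sqrt n$, with columns $x_j$, and $y=Y/\sqrt n$, $e=\epsilon/\sqrt n$. The quantities $M$ and $\eta$ are unchanged. For an index set $V$, let $Q_V$ be the projection onto the orthogonal complement of $\mathrm{span}\{x_j:j\in V\}$. Positive constants $c,C$ may depend on $\Lambda$. The abbreviation w.h.p. means with probability tending to one. Note that $s/2\le|S|\le2s$ w.h.p.

*Proof of Lemma 3.1.*

Choose $\delta\to0$ with $P(\|\widehat\beta-\beta\|_\infty>\delta/2)\to0$. Given $(S,\epsilon)$, the variable $\widehat\beta_i-\beta_i$ is normal, with mean $\eta_i$ and variance equal to the sum in (3.1). If its absolute mean or its standard deviation exceeds $\delta$, its absolute value exceeds $\delta/2$ with probability at least $1/2$. This proves (3.1).

Let $D=\{k:|M_{kk}-1|\le1/2\}$. By (3.1), $S\subset D$ w.h.p., which forces $|D^c|=o(p)$. Let $W$ consist of those $k\in R\cap D$ with $\sum_{i\in R\setminus\{k\}}M_{ik}^2<p/(32n)$. The inequality $(\mathrm{tr}\,M_{WW})^2\le\mathrm{rank}(M_{WW})\|M_{WW}\|_F^2$ gives

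$$\frac{|W|^2}4\le n|W|\Big(\frac94+\frac p{32n}\Big),$$

so $|W|\le9n+p/8$. For large $n$ the set $(R\cap D)\setminus W$ therefore has at least $p/3$ elements, and w.h.p. $T$ contains at least $s/8$ of them. Hence

$$\sum_{k\in T}\sum_{i\in R\setminus\{k\}}M_{ik}^2\ge\frac{sp}{256\,n}.$$

By (3.1), the rows $i\in S$ contribute at most $2s\delta^2=o(sp/n)$ to this sum. This proves (3.2). □

*Proof of Lemma 3.2.*

By (3.1), $\widehat\beta_S$ is conditionally normal with means $O(\delta)$, variances $1+O(\delta)$ and covariances $O(\delta)$. When all arguments are at most $\max_jt_j$ in absolute value, its univariate and bivariate densities are uniformly $(1+o(1))(2\pi)^{-1/2}$ and $(1+o(1))(2\pi)^{-1}$. Thus $EN\to\infty$ and $\mathrm{Var}(N)\le EN+o((EN)^2)$. Apply Chebyshev's inequality. □

*Proof of Theorem 2.1(a).*

Success requires $\mathsf{sign}(\widehat\beta_j)=\mathsf{sign}(\beta_j)$ for all $j\in S$. Let $\zeta>0$ maximize $\zeta\cdot\#\{i:a_i\ge\zeta\}$, and put $L=\{i:a_i\ge\zeta\}$. This set depends only on $T$ and is disjoint from $T$. By Lemma 3.1, w.h.p. $\max_ia_i\le1$ and

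$$\frac{sp}{300\,n}\le\sum_ia_i^2=\int_0^12t\cdot\#\{i:a_i\ge t\}\,dt\le2\zeta|L| .$$

Hence $q\zeta|L|\ge cs^2/n\to\infty$.

Fix an integer $m$ and $\theta\in(0,1)$. Given $T$, the number of $j\in L\cap J$ with $|\beta_j|\le\theta\zeta$ is binomial with mean at least $c\theta q\zeta|L|$. So w.h.p. there are at least $m$ such indices. Let $V$ be the first $m$ of them, and put

$$z_j=\widehat\beta_j-\sum_{k\in V}M_{jk}\beta_k,\qquad j\in V.$$

On (3.1) we have $|\widehat\beta_j-z_j|\le2m\theta\zeta$. Given $(T,J,\epsilon,\beta_{J\setminus T})$, each $z_j$ is normal with standard deviation $a_j\ge\zeta$. Outside an event of probability at most $2m^2\theta$, therefore, $\mathsf{sign}(\widehat\beta_j)=\mathsf{sign}(z_j)$ for all $j\in V$.

The set $V$ was chosen using only absolute values. Given $V$ and $(z_j)$, the signs of $\beta_V$ are thus independent and uniform. The probability of success is at most $o(1)+2m^2\theta+2^{-m}$. Let $\theta\to0$ and then $m\to\infty$. □

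The proof of Theorem 2.2(a) needs two lemmas about the design. The first finds a large set of columns whose Ridge leverages are all small, and remain small after arbitrary deletions and a little further pruning. It is related to the reweighting lemma of Cohen et al. (2015) and to expander pruning (Saranurak and Wang, 2019).

Choose a constant $K$ with $\log(1+32K/\Lambda)\le K/2$, and set

$$\kappa=Kn/p\to0,\qquad\nu=\Lambda/(32\kappa),\qquad H^U=X_U^T(\nu I+X_UX_U^T)^{-1}X_U .$$

**Lemma 6.1.** *Suppose $\|x_j\|_2\le1$ for all $j$. There is a set $U_0$ with $|U_0|\ge p/2$ and the following property. For every $B\subset U_0$ there is $U\subset U_0\setminus B$ with $|U_0\setminus U|\le2|B|$ and $H^U_{jj}\le2\kappa$ for all $j\in U$.*

*Proof.* The function $f(U)=\log\det(I+\nu^{-1}X_UX_U^T)$ is increasing, and

$$0\le f\le n\log\big(1+p/(n\nu)\big)\le\kappa p/2 .$$

Let $U_0$ minimize $f(U)-\kappa|U|$. Comparison with the full index set gives $|U_0|\ge p/2$.

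Given $B$, let $U$ minimize $f(U)-2\kappa|U|$ over subsets of $U_0\setminus B$, and put $B'=U_0\setminus(B\cup U)$. The two minimality properties give

$$2\kappa|B'|\le f(U_0\setminus B)-f(U)\le f(U_0)-f(U)\le\kappa(|B|+|B'|).$$

Thus $|B'|\le|B|$. For $j\in U$, the determinant lemma and the minimality of $U$ give

$$H^U_{jj}\le-\log(1-H^U_{jj})=f(U)-f(U\setminus\{j\})\le2\kappa .\qquad\square$$

Part (a) of the next lemma is a standard column-sampling estimate; compare Alaoui and Mahoney (2015).

**Lemma 6.2.** *Under Assumption 2 the following hold w.h.p., with $\tau=16\log n$.*

*(a) $q\sum_{k\le p}\langle v,x_k\rangle^2\le\tau\|v\|_2^2$ for every $v$ orthogonal to the columns of $X_T$.*

*(b) At most $p/\sqrt s$ indices $i\notin S$ have $\|Q_Sx_i\|_2^2<\Lambda$.*

*Proof.* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $n\times n$ matrices have norm at most $1/\tau$ and their means sum to $I$, then their sum dominates $I/2$ with probability at least $1-n\exp(-\tau/8)$.

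Put $\Sigma=qXX^T+\tau I$. Apply the bound to the matrices $1\{k\in T\}\Sigma^{-1/2}x_kx_k^T\Sigma^{-1/2}$, together with $\lceil\tau\rceil$ copies of $\tau\Sigma^{-1}/\lceil\tau\rceil$. With probability at least $1-1/n$ we obtain $X_TX_T^T+\tau I\succeq\Sigma/2$. Evaluating this at $v$ proves (a).

For (b), form $S'$ by adding each index to $S$ independently with probability $\sqrt s/p$. The likelihood ratio of the law of $S'$ with respect to that of $S$ has second moment at most

$$\Big(1+\frac{s/p^2}{(s/p)(1-s/p)}\Big)^p\le\exp(2)$$

for large $n$. By Cauchy–Schwarz and Assumption 2, $\Lambda_{\min}(X_{S'}^TX_{S'})\ge\Lambda$ w.h.p. If (b) fails, then with conditional probability at least $1/2$ we add an index $i$ with $\|Q_Sx_i\|_2^2<\Lambda$, and this forces $\Lambda_{\min}(X_{S'}^TX_{S'})<\Lambda$. Hence (b) holds w.h.p. □

*Proof of Theorem 2.2(a).*

Choose $\omega\to\infty$ so slowly that $s^{3/2}/(n\ell^2\omega^2)\to\infty$. We construct linear relations that must hold at every solution with support $S$, and then show that a small value of $|\widehat\beta_j|$ violates one of them.

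(1) *Choice of a leakage scale.* By Lemmas 3.1 and 6.2, we may restrict to sets $T$ for which $\max_ia_i\le\delta$, $\sum_{i\in U_0}a_i^2\ge csp/n$, and Lemma 6.2(a) holds.

Let $L_t=\{i\in U_0:a_i\ge t\}$, and let $\zeta>0$ maximize $\zeta^2|L_\zeta|$. The $k$th largest value of $a_i^2$ on $U_0$ is at most $\zeta^2|L_\zeta|/k$. Hence $\zeta^2|L_\zeta|\ge csp/(n\ell)$. Maximality also gives $|L_{2\zeta}|\le|L_\zeta|/4$.

Apply Lemma 6.1 with $B=L_{2\zeta}$ to obtain $U$, and put $L=L_\zeta\cap U$. Then $|L|\ge|L_\zeta|/2$, $L\cap T=\emptyset$, and

$$\zeta\le\delta,\qquad a_i\ge\zeta\ \ (i\in L),\qquad a_j<2\zeta\ \ (j\in U),\qquad\zeta^2|L|\ge\frac{csp}{n\ell}.\tag{6.1}$$

These objects depend only on $T$. Set $m=q|L|\ge cs^2/(n\ell)$. By the choice of $\omega$,

$$p/\sqrt s=o(|L|),\qquad\omega\sqrt s=o(m),\qquad\tau=o(m).\tag{6.2}$$

(2) *Test vectors.* Write $H=H^U$. For $j\in U$ define $w^{(j)}\in\mathbb R^p$ by $w_i^{(j)}=H_{ij}$ if $i\in L\setminus\{j\}$, and $w_i^{(j)}=0$ otherwise. Put $\psi_j=Xw^{(j)}$. Since $0\preceq H\preceq I$, we have $(H^2)_{jj}\le H_{jj}\le2\kappa$, and $H$ with its diagonal removed has operator norm at most one. Therefore

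$$\|w^{(j)}\|_2^2\le2\kappa,\qquad\|w^{(j)}\|_1\le\sqrt{2\kappa|L|},\qquad\sum_{j\in U}\|\psi_j\|_2^2\le\|X_L\|_F^2\le|L|.\tag{6.3}$$

For $i\in L$ put

$$r_i=x_i-\sum_{j\in U\setminus\{i\}}H_{ij}x_j=\nu(\nu I+X_UX_U^T)^{-1}x_i+H_{ii}x_i .$$

Then $\|r_i\|_2\le\sqrt{\nu H_{ii}}+H_{ii}\le\sqrt\Lambda/2$ for large $n$. Interchanging sums gives

$$\sum_{j\in U}\langle\psi_j,Q_Sx_j\rangle=\sum_{i\in L}\langle Q_Sx_i,x_i-r_i\rangle\ge\sum_{i\in L}\Big(\|Q_Sx_i\|_2^2-\frac{\sqrt\Lambda}2\|Q_Sx_i\|_2\Big).$$

Every term on the right is at least $-\Lambda/16$, and is at least $\Lambda/2$ if $\|Q_Sx_i\|_2^2\ge\Lambda$. By Lemma 6.2(b) and (6.2), the number of remaining indices is w.h.p. at most $|L\cap J|+p/\sqrt s=o_p(|L|)$. Consequently

$$\sum_{j\in U}\langle\psi_j,Q_Sx_j\rangle\ge(\Lambda/2-o_p(1))|L|.\tag{6.4}$$

(3) *Transfer to the relevant variables.* Expectations in this step are conditional on $T$. For $j\in U'=U\setminus T$ define

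$$I_j=1\{j\in J\},\qquad\xi_j=\langle\psi_j,Q_{S\setminus\{j\}}x_j\rangle,\qquad\Gamma=\sum_{j\in U'}(I_j-q)\xi_j .$$

The variable $\xi_j$ does not depend on $I_j$. We bound $E\Gamma^2$ by the calculation underlying the discrete Skorokhod isometry (Privault, 2008). By (6.3), the diagonal terms contribute at most $q\sum_j\|\psi_j\|_2^2\le m$.

For $j\ne k$ in $U'$, condition also on $J\setminus\{j,k\}$. Put $v_j=Q_{S\setminus\{j,k\}}x_j$ and $v_k=Q_{S\setminus\{j,k\}}x_k$. With the convention $0/0=0$,

$$\xi_j=\langle\psi_j,v_j\rangle-I_k\frac{\langle\psi_j,v_k\rangle\langle v_k,v_j\rangle}{\|v_k\|_2^2},$$

and the same holds with $j$ and $k$ exchanged. The conditional mean of $(I_j-q)(I_k-q)\xi_j\xi_k$ is therefore

$$q^2(1-q)^2\langle\psi_j,v_k\rangle\langle\psi_k,v_j\rangle\frac{\langle v_j,v_k\rangle^2}{\|v_j\|_2^2\|v_k\|_2^2}\le\frac{q^2(1-q)^2}2\big(\langle\psi_j,v_k\rangle^2+\langle\psi_k,v_j\rangle^2\big).$$

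With conditional probability $(1-q)^2$, neither index belongs to $S$, and then $v_k=Q_Sx_k$ and $v_j=Q_Sx_j$. The off-diagonal terms thus contribute at most

$$q^2E\sum_{j\in U'}\sum_{k\le p}\langle Q_S\psi_j,x_k\rangle^2\le q\tau\sum_{j\in U'}\|\psi_j\|_2^2\le\tau m,$$

where we used Lemma 6.2(a). By (6.2), $\Gamma=o_p(m)$.

Since $Q_Sx_j=0$ for $j\in S$, the definition of $\Gamma$ can be rewritten as

$$(1-q)\sum_{j\in U'\cap J}\xi_j=\Gamma+q\sum_{j\in U}\langle\psi_j,Q_Sx_j\rangle .$$

By (6.4), the right side is at least $(\Lambda/2-o_p(1))m$. The indices $j\in U'\cap J$ with $\|\psi_j\|_2>\omega$ contribute an expected total absolute value of at most $q\sum_j\|\psi_j\|_2^2/\omega\le m/\omega$. Setting $J_1=\{j\in U'\cap J:\|\psi_j\|_2\le\omega\}$, we obtain w.h.p.

$$\sum_{j\in J_1}|\xi_j|\ge\Lambda m/3 .\tag{6.5}$$

(4) *Elimination of the noise and of $\lambda$.* Now condition on $(T,J,\epsilon)$ for which (3.1), (6.5), $|S|\le2s$ and $\Lambda_{\min}(X_S^TX_S)\ge\Lambda$ hold.

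For $j\in J_1$, let $b^{(j)}$ be the vector supported on $S$ with $Xb^{(j)}=(I-Q_S)\psi_j$. Then

$$\|b^{(j)}\|_2\le\omega/\sqrt\Lambda,\qquad b_j^{(j)}=\xi_j/\|Q_{S\setminus\{j\}}x_j\|_2^2 .$$

The vector $g^{(j)}=w^{(j)}-b^{(j)}$ is supported on $S\cup L$. It satisfies $Xg^{(j)}=Q_S\psi_j$ and, by (6.3),

$$|g_j^{(j)}|\ge|\xi_j|,\qquad\sum_{i\in S}|g_i^{(j)}|\le C\omega\sqrt s,\qquad\sum_{i\notin S}|g_i^{(j)}|\le\sqrt{2\kappa|L|}.$$

Let $j_0\in J_1$ maximize $|e^TXg^{(j)}|$. Choose $|\theta_j|\le1$ so that $h^{(j)}=g^{(j)}-\theta_jg^{(j_0)}$ satisfies $e^TXh^{(j)}=0$. Then $Xh^{(j)}$ is orthogonal to $e$ and to the columns of $X_S$. By (6.2) and (6.5),

$$\sum_{j\in J_1}|h_j^{(j)}|\ge\Lambda m/3-C\omega\sqrt s\ge\Lambda m/4 .\tag{6.6}$$

Put $\gamma_i=1$ for $i\in S$ and $\gamma_i=\zeta$ for $i\in L\setminus S$. For every $j\in J_1$,

$$\sum_{i\in S\cup L}\frac{|h_i^{(j)}|}{\gamma_i}\le D:=C\Big(\omega\sqrt s+\frac{\sqrt{\kappa|L|}}\zeta\Big).\tag{6.7}$$

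From (6.1), $q\ge s/(2p)$ and $\kappa=Kn/p$, we get

$$\frac mD\ge c\min\Big\{\frac m{\omega\sqrt s},\ q\zeta\sqrt{|L|/\kappa}\Big\}\ge\frac{cs^{3/2}}{n\ell\omega}.\tag{6.8}$$

Suppose that for some $\lambda>0$ a solution has support $S$. Its residual $r$ lies in the span of $e$ and the columns of $X_S$, so $\sum_ih_i^{(j)}\langle x_i,r\rangle=0$. The KKT conditions for (2.1) give $|\widehat\beta_i\langle x_i,r\rangle|\le\lambda$ for all $i$, with equality on $S$. Almost surely $\widehat\beta_i\ne0$ on $S\cup L$. Hence

$$\frac{|h_j^{(j)}|}{|\widehat\beta_j|}\le\sum_{i\in(S\cup L)\setminus\{j\}}\frac{|h_i^{(j)}|}{|\widehat\beta_i|}\qquad\text{for all }j\in J_1 .\tag{6.9}$$

Let $\Omega$ be the event (6.9). It no longer involves $\lambda$, and it remains to show that $P(\Omega)\to0$.

(5) *Small initial estimates.* The remaining randomness is the standard normal vector $\beta_S$. Let $\mu_i$ be row $i$ of $M$ restricted to $S$. Given $\widehat\beta_j$, the variable $\widehat\beta_i$ is normal with standard deviation $\min_t\|\mu_i-t\mu_j\|_2$. We claim that this is at least $\gamma_i/2$ for $j\in J_1$, $i\in(S\cup L)\setminus\{j\}$ and large $n$. There are three cases.

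- If $i\in S$, then (3.1) gives $\|\mu_i-t\mu_j\|_2\ge\sqrt{1+t^2}-\delta(1+|t|)\ge1/2$.
- If $i\in L\setminus S$ and $|t|\le1/4$, restriction to $T$ and (6.1) give $\|\mu_i-t\mu_j\|_2\ge a_i-a_j/4\ge\zeta/2$.
- If $i\in L\setminus S$ and $|t|>1/4$, coordinate $j$ gives $\|\mu_i-t\mu_j\|_2\ge(1-\delta)/4-\delta\ge\zeta$.

It follows that $V_i=\gamma_i/|\widehat\beta_i|$ satisfies $P(V_i>x\mid\widehat\beta_j)\le2/x$ for all $x>0$. In particular, the conditional mean of $\min(V_i,p^2)$ is at most $2+4\ell$. By (6.7), a union bound and Markov's inequality, the right side of (6.9) exceeds $D\ell\omega$ with conditional probability at most

$$\varepsilon_n=\frac2p+\frac{2+4\ell}{\ell\omega}\to0,$$

whatever the value of $\widehat\beta_j$.

Put $t_j=|h_j^{(j)}|/(D\ell\omega)$ for $j\in J_1$, put $t_j=0$ otherwise, and let $F_j=\{|\widehat\beta_j|<t_j\}$. On $F_j$ the left side of (6.9) exceeds $D\ell\omega$. Therefore $P(\Omega\cap F_j)\le\varepsilon_nP(F_j)$.

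By (6.6)–(6.8), $\max_jt_j\le1/(\ell\omega)\to0$ and $\sum_jt_j\ge cs^{3/2}/(n\ell^2\omega^2)\to\infty$. Lemma 3.2 applies to $N=\sum_j1_{F_j}$ and gives

$$P(\Omega)\le P(N<EN/2)+\frac{2E[N1_\Omega]}{EN}\le o(1)+2\varepsilon_n\to0 .$$

The bound is uniform over the values of $(T,J,\epsilon)$ that we retained, and these have probability tending to one. □

*Proof of Theorem 2.3(a).*

Choose $\omega\to\infty$ with $\omega=o(s)$ and $\omega=o(\sqrt{s^3/n})$. By Lemma 3.1, w.h.p. some $i\notin S$, determined by $(T,J)$, has $a_i^2\ge cs/n$. Given $(T,J,\epsilon)$, the variable $\widehat\beta_i$ is normal with variance at least $a_i^2$. Hence $|\widehat\beta_i|>\omega/s$ w.h.p. Lemma 3.2 with $t_j=\omega/s$ gives $\min_{j\in S}|\widehat\beta_j|<\omega/s$ w.h.p. On these events no threshold selects $S$. □

*Proof of Theorem 2.1(b).*

Let $n_0=\lceil\ell^3\rceil$, and split $\mathbb R^n$ into $N_0=\lfloor n/n_0\rfloor$ orthogonal blocks of dimension $n_0$, leaving any remaining coordinates unused. Distribute the columns evenly among the blocks. Within each block choose unit vectors whose pairwise inner products are at most $3/\ell$ in absolute value. Independent uniform vectors have this property with positive probability, since each pair violates it with probability at most $2\exp(-9\ell/2)$.

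Two elements of $S$ share a block with probability $O(s^2/N_0)\to0$. So w.h.p. $X_S$ has orthonormal columns, and Assumption 2 holds. Let $e_*=\max_i|\langle x_i,e\rangle|=O_p(\sigma\sqrt{\ell/n})$, and choose $\lambda$ with $\sigma\sqrt{\ell/n}\ll\lambda\ll s^{-2}$.

For $\widehat\beta=X^Ty$ we have $|\widehat\beta_j-\beta_j|\le e_*$ on $S$. For $i\notin S$ we have $|\widehat\beta_i|\le3|\beta_j|/\ell+e_*$ if the block of $i$ contains $j\in S$, and $|\widehat\beta_i|\le e_*$ otherwise. Since $\|\beta\|_\infty=O_p(\sqrt\ell)$, Assumption 1 holds. Since $\rho_n^{-1}=O_p(s)$, we also have $\widehat\beta_j/\beta_j=1+o_p(1)$ uniformly on $S$.

Set $d_j=1-\lambda/\widehat\beta_j^2$ on $S$ and $d_i=0$ elsewhere. Then $d_S>0$ w.h.p., and the residual is

$$r=Q_Se+\lambda\sum_{j\in S}x_j/\widehat\beta_j .$$

On $S$ we have $\widehat\beta_j\langle x_j,r\rangle=\lambda$. Uniformly in $i\notin S$,

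$$|\widehat\beta_i\langle x_i,r\rangle|\le2e_*|\widehat\beta_i|+\frac{3\lambda}\ell\Big|\frac{\widehat\beta_i}{\widehat\beta_j}\Big|=o_p(\lambda),$$

where the last term is present only if the block of $i$ contains some $j\in S$. The KKT conditions therefore hold, strictly off $S$. As $X_S$ has full rank, $d$ is the unique minimizer, and its signs are correct. □

*The spherical design.*

For the remaining proofs, let the $x_j$ be independent and uniform on the unit sphere, and let $\widehat\beta=X^Ty$. In each case $s\ell/n\to0$ and $\sigma\le1$. It suffices to prove the claims averaged over $X$, since Markov's inequality then supplies a deterministic sequence of designs.

For fixed $v\ne0$, the variable $\langle x_j,v\rangle$ has density at most $\sqrt n/\|v\|_2$, and

$$P\big(|\langle x_j,v\rangle|>t\|v\|_2\big)\le2\exp(-nt^2/2).\tag{6.10}$$

Put $\alpha=\sqrt{s/n}$. The bound for matrices with independent sub-Gaussian columns (Vershynin, 2012, Theorem 5.58) gives $\|X_S^TX_S-I\|=O_p(\alpha)$ in operator norm. So Assumption 2 holds.

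The vector $y^{(j)}=y-\beta_jx_j$ is independent of $(x_j,\beta_j)$ given $S$, and $\|y^{(j)}\|_2=(1+o_p(1))\sqrt s$ uniformly in $j$. Since $\widehat\beta_j=\beta_j+\langle x_j,y^{(j)}\rangle$, (6.10) gives

$$\|\widehat\beta-\beta\|_\infty=O_p(\alpha\sqrt\ell).\tag{6.11}$$

Thus the design is admissible.

We use the primal-dual witness construction of Wainwright (2009). For an $\ell_1$ penalty with weights $w_i$, put $u_j=w_j\,\mathsf{sign}(\beta_j)$ for $j\in S$, and let $\Theta=(X_S^TX_S)^{-1}$. Define

$$b_S=\beta_S+\Theta X_S^Te-\lambda\Theta u,\qquad r=Q_Se+\lambda X_S\Theta u .$$

If $b_S$ has the signs of $\beta_S$ and $|\langle x_i,r\rangle|<\lambda w_i$ for all $i\notin S$, then $(b_S,0)$ is the unique solution. In both applications below, $u$ is independent of the columns outside $S$. Hence

$$\|\Theta X_S^Te\|_\infty=O_p(\sigma\sqrt{\ell/n}),\qquad\max_{i\notin S}|\langle x_i,r\rangle|=O_p\big(\sqrt{\ell/n}\,(\sigma+\lambda\|u\|_2)\big).\tag{6.12}$$

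Write $-j$ for $S\setminus\{j\}$, and put $G_j=X_{-j}(X_{-j}^TX_{-j})^{-1}$. Block inversion gives

$$(\Theta u)_j=\Theta_{jj}\big(u_j-\langle x_j,G_ju_{-j}\rangle\big).\tag{6.13}$$

Uniformly in $j\in S$, we have $\Theta_{jj}=O_p(1)$, $\|G_j\|=O_p(1)$ and $\|G_j^Tx_j\|_2=O_p(\alpha)$.

*Proof of Theorem 2.3(b).*

By (6.11) and $\rho_n^{-1}=O_p(s)$, any $\lambda$ with $\alpha\sqrt\ell\ll\lambda\ll1/s$ works. Such a choice exists because $s^3\ell/n\to0$. □

*Proof of Proposition 4.1.*

Take $w_i=1$ and $\sigma\sqrt{\ell/n}\ll\lambda\ll1/s$. Here $G_ju_{-j}$ is independent of $x_j$. So (6.10) and (6.13) give $\|\Theta u\|_\infty=O_p(1+\alpha\sqrt\ell)=O_p(1)$. By (6.12), $\|b_S-\beta_S\|_\infty=o_p(\rho_n)$ and $\max_{i\notin S}|\langle x_i,r\rangle|=o_p(\lambda)$. This proves the first assertion. The second follows from part (a) of Theorems 2.1–2.3. □

*Proof of Theorem 2.2(b).*

Take $w_i=1/|\widehat\beta_i|$ and $\lambda=\alpha/(s\ell^2)$. For $j\in S$, the estimate $\widehat\beta_j$ is $\beta_j$ plus an independent variable, so $P(|u_j|>x)\le1/x$ given $S$. For every constant $K'$, it follows that

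$$P(\|u\|_\infty>K's)\le1/K',\qquad E\sum_{j\in S}\min\{u_j^2,(K's)^2\}\le2K's^2 .$$

Thus $\|u\|_2=O_p(s)$.

(1) *No over-selection.* By (6.11) and (6.12),

$$\max_{i\notin S}\frac{|\widehat\beta_i\langle x_i,r\rangle|}\lambda=O_p\Big(\frac{\sigma s\ell^3}{\sqrt n}+\frac{s^{3/2}\ell}n\Big)=o_p(1).$$

(2) *Correct signs.* The noise term in $b_S$ is $o_p(\rho_n)$ by (6.12). It remains to show that each term in the parentheses of (6.13), multiplied by $\lambda$, is $o_p(|\beta_j|)$ uniformly in $j\in S$.

For the first term, restrict to $\|y^{(j)}\|_2\ge\sqrt s/2$. Given $\beta_j$ and $y^{(j)}$, the density of $\widehat\beta_j$ is then at most $2/\alpha$. For fixed $K'$, the probability that this restriction holds and $|\beta_j\widehat\beta_j|\le K'\lambda$ is at most

$$E\min\Big\{1,\frac{4K'\lambda}{\alpha|\beta_j|}\Big\}=O\Big(\frac{\log(s\ell^2)}{s\ell^2}\Big)=o(1/s).$$

A union bound gives $\max_{j\in S}\lambda|u_j|/|\beta_j|=o_p(1)$.

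For the second term, suppose first that $|\beta_j|\ge\alpha^2$. Then

$$\lambda|\langle x_j,G_ju_{-j}\rangle|=O_p(\lambda\alpha s)=O_p(\alpha^2/\ell^2)=o_p(|\beta_j|).$$

Now suppose that $|\beta_j|<\alpha^2$. For $k\in S\setminus\{j\}$ define $u_k^{(j)}=\mathsf{sign}(\beta_k)/|\langle x_k,y^{(j)}\rangle|$. The vector $u^{(j)}$ is independent of $x_j$. We have $\langle x_k,y^{(j)}\rangle=\widehat\beta_k-\beta_j\langle x_k,x_j\rangle$ and, uniformly over these $j$ and $k$,

$$|u_k\beta_j\langle x_k,x_j\rangle|\le|\beta_j|\,O_p(s\sqrt{\ell/n})=O_p(s^2\sqrt\ell/n^{3/2})=o_p(1).$$

Therefore $\|u^{(j)}\|_2=O_p(s)$ and $\|u^{(j)}-u_{-j}\|_2\le|\beta_j|\,O_p(s^2\sqrt{\ell/n})$. Apply (6.10) to $G_ju^{(j)}$, and use $\|G_j^Tx_j\|_2=O_p(\alpha)$ for the difference. This gives

$$\lambda|\langle x_j,G_ju_{-j}\rangle|\le O_p\Big(\frac{\sqrt s}{n\ell^{3/2}}\Big)+|\beta_j|\,O_p\Big(\frac{s^2}{(n\ell)^{3/2}}\Big).$$

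Since $s^{3/2}=o(n)$, the first summand is $o_p(\rho_n)$ and the second is $o_p(|\beta_j|)$. Hence $b_S$ has the signs of $\beta_S$ w.h.p., which completes the proof. □
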